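# Load-Oblivious Probabilistic Scheduling for Age of Information in Non-preemptive Work-conserving Servers: Factor Two for Two Sources, No Constant for Three

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a status update system with Poisson arrivals, exponential service times, and a single buffer per source. Akar and Karasan observed numerically that, with two sources, scheduling probabilities tuned for heavy traffic remain good at all loads. We examine how far this observation extends for the weighted average Age of Information (AoI). Among non-preemptive work-conserving schedulers, their two-source heuristic H1-A is shown to be within a factor of 2 of the age-aware optimum for all parameters, and no choice of probabilities guarantees a factor below $\sqrt2$. Subsequently, we show that no constant is possible with three sources. With mean service times in $[1,L]$, every memoryless scheduler of this class that ignores the arrival rates loses a worst-case factor $\Omega(\sqrt L)$. With six sources, the best worst-case factor is $\Theta(L)$. Finally, a work-conserving square-root rule achieves the tight factor 2 for any number of sources when the service rates are equal, or when transmission attempts have a common rate and the source is drawn again after each failed attempt.

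## 1 Introduction

In a status update system, sources send time-stamped packets to a monitor through a shared server. The AoI of a source is the time since the generation of its freshest delivered packet. A server that knows the ages can use them for scheduling, but a resource-constrained server may know only which of its buffers are occupied. It may not know the arrival rates either.

Akar and Karasan [1] consider such a server with two sources and Single-Buffer Per-Source Queueing (SBPSQ). The server is non-preemptive and work-conserving, and it tosses a biased coin when both buffers are full. The best coin for given traffic parameters is called OPS-A. The heuristic H1-A uses, at every load, the coin that is best in heavy traffic. The two perform similarly in the numerical examples of [1], where the extension to more sources is left as future work. This raises two questions: how much can any scheduler gain over H1-A, and can the arrival rates still be ignored with more sources?

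Assuming Poisson arrivals and exponential service times, we make the following contributions:

- For two sources, no causal non-preemptive work-conserving scheduler improves on H1-A by more than a factor of 2 (Theorem 1). Gains arbitrarily close to $\sqrt2$ are possible even over OPS-A (Proposition 1).
- As our main lower bound, we show that this robustness ends at three sources (Theorem 2). Consider any non-preemptive work-conserving scheduler whose probabilities depend only on the weights, the service rates, and the set of occupied buffers. With mean service times in $[1,L]$, it loses a worst-case factor $\Omega(\sqrt L)$ with three sources and $\Omega(L)$ with six, even against probabilistic schedulers that know the load. The order $L$ is tight.
- If all transmission attempts have a common rate and the source is drawn again after each attempt, a work-conserving square-root rule is within a factor of 2 of optimal for any number of sources and all loads (Theorem 3). This covers non-preemptive servers with equal service rates, for which no probabilistic scheduler guarantees a smaller constant (Proposition 1).

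Section 2 reviews related work. Section 3 gives the model and a general lower bound. Sections 4 and 5 treat two sources and three or more sources, respectively. Section 6 addresses a common attempt rate, Section 7 presents heavy-traffic examples, and Section 8 concludes.

## 2 Related Work

### 2.1 Age-agnostic Schedulers

The reference [1] obtains the exact AoI distributions under probabilistic scheduling but gives no worst-case guarantee. Work-conserving random selection among non-empty queues is also studied in [2] for slotted multiaccess and in [3] for peak AoI violation probabilities. For two sources that generate packets at will, the authors of [4] show that an optimum cyclic schedule serves one source $K$ times and the other once. We use these patterns in Section 7.

### 2.2 Performance Guarantees for Random Arrivals

The square-root probabilities of Section 6 are due to Kadota et al. [5], who prove a factor of 2 in a slotted system where fresh packets are always available. Kadota and Modiano [6] show that the same probabilities give a factor of 4 with Bernoulli arrivals. In continuous time, with Poisson arrivals and general service distributions, Saurav and Vaze [7] obtain a factor of 4 and Saurav [8] a factor of 3. To our knowledge, 3 is the best published guarantee for multi-source probabilistic scheduling with Poisson arrivals. Theorem 3 lowers it to 2 under more restrictive service assumptions.

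The probabilistic schedulers of [6–8] idle when the drawn source has no packet, which decouples the sources. Their guarantees therefore do not apply to the server of [1]. The authors of [7] explain that they idle mainly for tractability, and that the effect of skipping empty sources is unclear.

Our Lemma 1 extends a bound of Saurav and Vaze [9] for one Poisson source with instantaneous transmissions. We combine it with a throughput constraint as in [5, 6].

## 3 Model and a General Lower Bound

### 3.1 System Model

Source $i\in\{1,\dots,N\}$ generates packets according to a Poisson process with rate $\lambda_i=1/b_i$. Its buffer $Q_i$ holds its freshest waiting packet. As in [1], a transmission attempt lasts an exponential time with rate $\nu_i$ and succeeds with probability $\sigma_i$, and we set $\mu_i=\nu_i\sigma_i$. Arrivals, durations, and outcomes are independent.

All schedulers are causal and never interrupt an attempt. Unless restricted as follows, they may use ages and timestamps, idle, and drop packets.

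- A *non-preemptive* scheduler retransmits a packet until it is delivered. We then regard the whole service as one attempt, with $\nu_i=\mu_i$ and $\sigma_i=1$.
- A *work-conserving* scheduler never idles while a packet waits, and it loses packets only through replacement.
- A *probabilistic* (memoryless) scheduler draws the next source from a distribution that depends only on the set of non-empty buffers. It is *load-oblivious* if these distributions are chosen without reference to the $\lambda_i$.

We denote by $\mathcal C$ the class of non-preemptive work-conserving schedulers.

### 3.2 Average AoI

The system starts empty with zero ages. For positive weights $\omega_i$ summing to one, the cost of a scheduler $\pi$ is
$$W(\pi)=\limsup_{T\to\infty}\frac1T\sum_i\omega_i\,E\int_0^T\Delta_i(u)\,du ,$$
where $\Delta_i$ is the AoI process of source $i$. When $W(\pi)<\infty$, we fix a sequence of horizons along which all expected time averages used below converge. Let $\bar\Delta_i$ be the resulting average AoI and $\theta_i$ the delivery rate. Source $i$ occupies the server for a fraction $\theta_i/\mu_i$ of the time, so
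$$\sum_i\theta_i/\mu_i\le1. \tag{1}$$

Let $F_i(u)$ be the time from $u$ until the first delivery of a source-$i$ packet generated after $u$. Exchanging the order of integration gives
$$\int_0^T\Delta_i(u)\,du=\int_0^T\min\{F_i(u),T-u\}\,du. \tag{2}$$
For a probabilistic scheduler, $\bar\Delta_i$ is thus the steady-state mean of $F_i$.

The truncation in (2) can also be ignored when deriving lower bounds for a general scheduler. To see this, let the server finish its current attempt at time $T$ and serve only source $i$ afterwards. Removing the truncation adds at most $\Delta_i(T)F_i(T)$, and $F_i(T)$ has bounded conditional mean. Since $\Delta_i(T)^2/2\le\int_0^T\Delta_i$, the expected addition is $O(\sqrt T)$.

### 3.3 Lower Bound

**Lemma 1.** *Let $B_i=b_i+1/\mu_i-1/\nu_i$. For every scheduler with finite cost and every $c\ge0$,*
$$\bar\Delta_i+c\,\theta_i\ge 1/\nu_i+\sqrt{B_i^2+2c}. \tag{3}$$
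*If the scheduler is non-preemptive and $x_i=1/\theta_i$, then*
$$2\bar\Delta_i\ge 2/\mu_i+x_i+b_i^2/x_i. \tag{4}$$

*Proof.* We drop the index $i$ and, for the analysis, reveal the outcome of each attempt at its start. Let $G(u)$ be $F(u)$ less the duration of the delivering attempt, so that $EF(u)=EG(u)+1/\nu$. The time $G(u)$ contains the wait for a new arrival and the failed attempts on packets generated after $u$. Hence its mean given the past is at least $b+(1/\sigma-1)/\nu=B$.

Choose $\tau\ge0$ with $\tau^2/2+B\tau=c$, and cut $[0,T]$ at the starts of this source's successful attempts. On a piece $[a,a+\ell)$ we have $G(u)\ge a+\ell-u$. We use this bound when $u-a<\tau$, an event determined by the past, and the conditional bound $B$ otherwise. The piece contributes
$$\int_0^{\min(\tau,\ell)}(\ell-y)\,dy+B(\ell-\tau)^+\ge(B+\tau)\ell-c .$$
Indeed, equality holds for $\ell\ge\tau$, and otherwise the difference is $(\tau-\ell)^2/2+B(\tau-\ell)$.

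Summing over the pieces proves (3), since $B+\tau=\sqrt{B^2+2c}$. For (4), note that $x\ge b$ and take $c=(x^2-b^2)/2$. ∎

## 4 Two-source Networks

### 4.1 The Scheduler H1-A

We number the sources and choose the time unit so that $\mu_2=1$ and $s=1/\mu_1\le1$. Write $\bar s=1-s$, $b=b_2$, and $\omega=\omega_1/\omega_2$. A *tie* is a service completion at which both buffers are full. Source $i$ wins a tie with probability $p_i$, and we set $d=sp_1/p_2$.

In heavy traffic, the mean residual service time is $R=s+\bar s/(1+d)$, and
$$\bar\Delta_1=s+R+s/d,\qquad \bar\Delta_2=1+R+d, \tag{5}$$
in agreement with [1, Eq. (16)]. H1-A minimizes the convex function $\omega\bar\Delta_1+\bar\Delta_2$ of $d$. Setting the derivative to zero yields
$$\frac{(1+\omega)\bar s}{(1+d)^2}+\frac{\omega s}{d^2}=1,\qquad\text{that is,}\qquad \omega=d^2+\frac{2\bar s d^3}{d^2+2sd+s}.$$
We will need only the consequences
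$$\omega s\le d^2\le\omega\le d^2+2d. \tag{6}$$

### 4.2 Queueing Bounds at Arbitrary Load

Let $\beta=1/(1+\lambda_1s)$ be the probability that no source-1 packet arrives during a source-1 service. Starting from a tie, source 2 waits on average at most $\kappa=s/\beta$ under any scheduler in $\mathcal C$. Under H1-A, its mean wait is $\delta=sp_1/(1-p_1(1-\beta))$, so that
$$1/\delta=1/d+1/\kappa. \tag{7}$$

**Lemma 2.** *There is a number $m\ge b+1/(1+b)$ such that $1/\theta_2\ge m+\delta-s$ under H1-A, and $1/\theta_2\le m+\kappa$ under every scheduler in $\mathcal C$.*

*Proof.* Consider a cycle between consecutive starts of source-2 services. Let $S$ be its first service time and $X$ the time to its first source-2 arrival. Source 2 becomes ready at time $\max(S,X)$, whose mean is $b+1/(1+b)$. No tie occurs earlier. Let $n$ be the number of source-1 packets in the system at that time.

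Under H1-A, the mean remaining length of the cycle is:

| | $n=0$ | $n=1$ | $n=2$ |
|---|---|---|---|
| $X<S$ | $0$ | $\delta$ | not possible |
| $X>S$ | $0$ | $s+(1-\beta)\delta$ | $s+\delta$ |

Adjacent entries in a row increase by at most $\kappa$. For any scheduler in $\mathcal C$, the same entries with $\kappa$ in place of $\delta$ are upper bounds.

Let $\ell$ be the mean cycle length under H1-A when $Q_1$ is initially empty, and define $m=\ell+s-\delta$. Now start with $Q_1$ full, using the same arrivals and service clocks. If a source-1 packet arrives during $S$, then $n$ is unchanged. Otherwise, which has probability $1/(1+\lambda_1)\le\beta$, it grows by zero or one.

The conditional mean cycle length therefore lies in $[\ell,\ell+s]$ under H1-A. Under any scheduler in $\mathcal C$, it is at most $\ell+s+\kappa-\delta=m+\kappa$. Cycle lengths have bounded second moments, so the martingale law of large numbers gives both rate bounds.

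It remains to bound $m$. Since $\beta\delta\le s$, all entries with $n\ge1$ are at least $\delta$, and it suffices to show that $\Pr\{n=0\}\le\beta$ when $Q_1$ starts empty.

Let $\alpha_-$ and $\alpha_+$ be the probabilities of no source-1 arrival during $S$, given $X<S$ and $X>S$, respectively. Their mixture is $1/(1+\lambda_1)\le\beta$. Moreover, $\alpha_-\le\alpha_+$, because $S$ is stochastically larger given $X<S$. Hence $\alpha_-\le\beta$.

Given $X>S$, the presence of source 1 during $[S,X]$ dominates an on-off chain that turns on at rate $\lambda_1$ and off at rate $1/s$. At time $X$, this chain is off with probability $r\alpha_++(1-r)\beta$ for some $r\in[0,1]$. Thus
$$\Pr\{n=0\}\le\Pr\{X<S\}\,\alpha_-+\Pr\{X>S\}\,\big(r\alpha_++(1-r)\beta\big).$$
The right side is affine in $r$ and is at most $\beta$ at both endpoints. ∎

**Lemma 3.** *Under H1-A, there is a number $P\le\min\{1,(1+2s)/(m+\delta)\}$ such that*
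$$\bar\Delta_1\le 2s+b_1+s/d+\bar sP,\qquad \bar\Delta_2\le2+b+\delta .$$

*Proof.* The time $F_i$ consists of the wait for an arrival, the residual service it finds, the services of the other source that win ties, and one source-$i$ service. For source 2, the means are at most $b$, $1$, $\delta$, and $1$. For source 1, they are at most $b_1$, $s+\bar sP$, $p_2/p_1=s/d$, and $s$.

Here $P$ is the steady-state probability that the first source-1 arrival after a fixed time finds source 2 in service. We show that $P\le(1+s)\theta_2$. Lemma 2 then gives $P(m+\delta)\le1+s+sP\le1+2s$.

As in [1], write a state as (server, $Q_1$, $Q_2$), where B1 and B2 indicate the source in service, and E and F mean empty and full. Let $\mathcal E$ consist of all B2 states and the state (B1,E,F). Every completion in the latter state starts a source-2 service, so its probability is at most $s\theta_2$. Hence $\Pr\{\mathcal E\}\le(1+s)\theta_2$.

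Starting from state $\xi$, let $\phi(\xi)$ and $\psi(\xi)$ be the probabilities that the next source-1 arrival finds a B2 state and a state in $\mathcal E$, respectively. Let $\xi^+$ be the state obtained from $\xi$ by a source-1 arrival. For stationary $\xi$, we have $P=E\phi(\xi)$. Poisson arrivals see time averages, and applying this to two consecutive arrivals gives $E\psi(\xi^+)=\Pr\{\mathcal E\}$. It is therefore enough to prove $\phi(\xi)\le\psi(\xi^+)$.

This is immediate if $Q_1$ is full in $\xi$. Otherwise, drive both systems with the same arrivals and service times. They agree on the packet in service and on $Q_2$ until the extra packet enters service. At that instant there are two possibilities.

- The states are (B2,E,E) and (B1,E,F). The latter belongs to $\mathcal E$ and, without a source-1 arrival, can move only to the former. So $\psi(\text{B1,E,F})\ge\phi(\text{B2,E,E})$.
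- The states are idle and (B1,E,E). Then $\phi(\text{idle})$ equals $\phi(\text{B2,E,E})$ times the probability that the next arrival is from source 2. Such an arrival puts the other system in (B1,E,F) or (B2,E,E), and the inequality follows again. ∎

**Lemma 4.** *For every scheduler in $\mathcal C$ with finite cost, and $x=1/\theta_2\ge1$,*
$$2\bar\Delta_1\ge2s+b_1+1.8/x+1.6\,s\,(1-1/x).$$

*Proof.* Let $f_0$ and $f_1$ be the fractions of time spent idle and serving source 1, so that $f_0+f_1=1-1/x$. Put $r=b_1/s$. A packet generated after time $u$ can start service only after both the next source-1 arrival and the end of the current service. Taking the mean of the later of these times gives
$$\bar\Delta_1\ge s+b_1+\frac{1}{x(1+b_1)}+\frac{f_1s}{1+r}.$$

Each source-1 arrival to an idle server is followed, before the next idle period, by a source-1 service with no source-1 arrival. Thus $\lambda_1f_0\le\beta f_1/s$, which gives $f_1/(1+r)\ge(1-1/x)/(1+r+r^2)$. Consequently,
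$$2\bar\Delta_1-2s-b_1\ge\frac1x\Big(b_1+\frac2{1+b_1}\Big)+s\Big(1-\frac1x\Big)\Big(r+\frac2{1+r+r^2}\Big).$$
We have $b_1+2/(1+b_1)\ge2\sqrt2-1>1.8$. The last factor exceeds $1.6$ because
$$(r-1.6)(1+r+r^2)+2=(r-0.7)^2(r+0.8)+0.03r+0.008>0. \qquad ∎$$

### 4.3 Performance Guarantee

**Theorem 1.** *For two sources with arbitrary arrival rates, service rates, and weights, $W(\text{H1-A})\le2W(\pi)$ for every $\pi\in\mathcal C$.*

*Proof.* Let $x=1/\theta_2$ under $\pi$. By (4) and Lemmas 3 and 4, it suffices to show that
$$\omega\Big[\bar sP+\frac sd-\frac{1.8}x-1.6s\Big(1-\frac1x\Big)\Big]+b+\delta\le x+\frac{b^2}x. \tag{8}$$
We repeatedly use $\delta\le d$ and $x+b^2/x-b\ge0.75x$.

*Case $d\le1$.* By (6) and $P\le1$,
$$\omega(\bar sP+s/d)\le\omega+\omega s(1/d-1)\le\omega+d-d^2 .$$
It is therefore enough that $\omega(1-1.8/x)+2d-d^2\le0.75x$. This is affine in $\omega\in[d^2,3]$. At $\omega=d^2$, it follows from $1.8d^2/x+0.75x\ge2d$. At $\omega=3$, it follows from $5.4/x+0.75x\ge4$.

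*Case $d\ge1$.* Put $v=m+\delta-\tfrac12$ and $\hat v=\max(1,v)$. Since $2sv-\frac12\le2s^2v^2$,
$$\frac{1+2s}{v+1/2}-\frac1v=\frac{2sv-1/2}{v(v+1/2)}\le2s^2 .$$
Together with $P\le1$, this gives $\bar sP\le\bar s/\hat v+2\bar ss^2\le\bar s/\hat v+s/2$. Hence (8) follows by adding $s$ times (9) to $\bar s$ times (10):
$$\omega\,(1/d-1.1-0.2/x)+b+\delta\le x+b^2/x, \tag{9}$$
$$\omega/\hat v+b+\delta\le1.8\,\omega/x+x+b^2/x. \tag{10}$$

The coefficient of $\omega$ in (9) is negative, and $\omega\ge d^2$. So (9) follows from $2d-1.1d^2\le0.9$ and $0.75x+0.2d^2/x\ge0.95$, which hold for $d,x\ge1$.

For (10), let $D=\sqrt\omega\in[d,d+1]$. The bound $m\ge b+1/(1+b)$ gives $m\ge1$ and $m-\frac12\ge0.9b$. In particular, $b+\delta\le\frac{10}9v$. We distinguish three ranges of $v$.

1. If $v\ge D$, then $\omega/\hat v+\delta\le2D\le1.8\omega/x+0.75x$.

2. If $D/2\le v\le D$, then by convexity the left side of (10) is at most
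$$\omega/v+\tfrac{10}9v\le\tfrac{23}9D\le2\sqrt{1.8}\,D\le1.8\,\omega/x+x.$$

3. If $v<D/2$, then $\delta\le v-\frac12<d/2$, and (7) gives $\kappa<2\delta$. By Lemma 2, $x\le m+\kappa\le2v<D$. The function $g(y)=1.8\omega/y+y$ decreases on $(0,D]$.
   - If $\kappa\le1.6\delta$, then $b+\delta\le m+\kappa\le1.6v+0.2\le1.8\hat v$. Hence $\omega/\hat v+b+\delta\le g(m+\kappa)\le g(x)$.
   - Otherwise, (7) gives $\delta>3d/8$, so $v\ge\delta+\frac12\ge3D/8$. Then $0.1\omega/v\le\frac89v$, and hence $\omega/v+\frac{10}9v\le g(2v)\le g(x)$.

This proves (10) and the theorem. ∎

## 5 Networks with Three or More Sources

A work-conserving server must start a slow packet whenever no fast one is waiting. With several fast sources, it can make this event rare by serving the source that refills quickly and holding the others in reserve. A load-oblivious probabilistic scheduler cannot tell which source refills quickly.

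**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold for every $L\ge4$.*

*(a) For three sources with mean service times $(1,1,L)$, there are weights with the following property. For every load-oblivious probabilistic $\pi\in\mathcal C$, there are arrival rates and a probabilistic $\pi^*\in\mathcal C$ with $W(\pi)\ge c\sqrt L\,W(\pi^*)$.*

*(b) For six sources with mean service times $(1,1,1,1,1,L)$, the same holds with $cL$ in place of $c\sqrt L$, and $\pi^*$ is a static priority rule.*

*(c) For any number of sources with mean service times in $[1,L]$, the scheduler in $\mathcal C$ that draws among non-empty buffers in proportion to $\sqrt{\omega_i}$ is within a factor $4L+1$ of every non-preemptive scheduler, at all loads.*

The next four subsections give the proof.

### 5.1 The Networks

Source $N$ is the slow source. One source $h$, chosen from a set of *candidates*, has arrival rate $M$. All other sources have arrival rate 1. The candidates other than $h$ are called *reserves*.

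| $N$ | Candidates | $M$ | Main sources |
|---|---|---|---|
| 3 | 1, 2 | $L$ | 1, 2 |
| 6 | 1, 2, 3, 4 | $\sqrt L$ | 5 |

The main sources share weight $1-\varepsilon$ equally, and the others share weight $\varepsilon$ equally. The value of $\varepsilon>0$ will depend only on $L$.

### 5.2 Load-oblivious Schedulers

Given $\pi$, order the sources as $i_1,\dots,i_N$, where $i_k$ is a most likely choice of $\pi$ when exactly the buffers of $i_1,\dots,i_{k-1}$ are empty. This order does not depend on the arrival rates. Let $h$ be the last candidate in it.

Whatever the past, a service ends with all buffers full with probability at least $1/(N+1)$. From that state, the server follows the above order until the slow source starts, provided that two conditions hold at each step:

- The designated choice is made. This has probability at least $1/N$.
- No emptied buffer refills during the ensuing fast service. This has probability at least $1/N$ before $h$ is chosen, and at least $1/(NM)$ from then on.

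From the choice of $h$ onward, at most one fast service is involved when $N=3$, and at most two when $N=6$. In both networks, the path therefore has probability at least $N^{-2N}/L$.

It follows that the steady-state fraction $\varphi$ of services that are slow is at least $c_1/L$, where $c_1=N^{-2N-1}/(N+1)$. The slow source then occupies the server for a fraction of time
$$\frac{\varphi L}{\varphi L+1-\varphi}\ge\frac{c_1}{1+c_1}.$$
Every $F_i$ is at least the residual service time, so
$$W(\pi)\ge\frac{c_1}{1+c_1}\,L. \tag{11}$$

### 5.3 Load-aware Schedulers

For $N=6$, let $\pi^*$ give priority to source 5, then $h$, then the reserves in a fixed order, and finally the slow source. For $N=3$, let $\pi^*$ serve the slow source only when no fast packet waits. When both fast sources wait, it chooses the reserve with probability $1/\sqrt L$.

Let $r_k$ be the fraction of services immediately after whose start at least $k$ reserve buffers are empty, with $r_0=1$. During any service, given the past, all reserves receive a packet with probability at least $1/4$. Source $h$ receives none with probability at most $1/M$.

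For $N=6$, the number of empty reserves can grow only after a service with no arrival from $h$, and then by at most one. A slow service can follow only a service that began with all reserves empty and had no arrival from $h$. Therefore
$$r_k\le\tfrac34r_k+r_{k-1}/M\quad(k=1,2,3),\qquad \varphi\le r_3/M\le64/L^2 .$$
For $N=3$, the reserve can also be emptied by the coin toss, and we obtain
$$r_1\le\tfrac34r_1+1/L+1/\sqrt L,\qquad \varphi\le r_1/L\le8L^{-3/2}.$$

Services start at rate at most one, so $\theta_N\le\varphi$. Consider the first arrival of a main source after time $u$. It finds the slow source in service only if that source is in service at $u$, or starts a service in $(u,u+L]$, or the arrival comes after $u+L$. These events have total probability at most $2L\varphi+e^{-L}$. The mean residual service found by the arrival is thus at most $2+2L^2\varphi$.

Only fast services follow until the main source is served. Their mean number, including its own, is at most $\sqrt L$ for $N=3$ and equals one for $N=6$. Adding the wait for the arrival, each main source has
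$$\bar\Delta_i\le3+17\sqrt L\quad(N=3),\qquad \bar\Delta_i\le132\quad(N=6). \tag{12}$$

The other sources have finite average AoI, because the finite chain can reach the idle state from every state and then serve any source. We choose $\varepsilon$ so that they contribute at most 1 to $W(\pi^*)$ for each possible $h$. Comparing (11) with (12) proves (a) and (b).

### 5.4 Matching Upper Bound

Let $K=(\sum_j\sqrt{\omega_j})^2\ge1$. Under the scheduler in (c), a waiting source $i$ wins each draw with probability at least $\sqrt{\omega_i/K}$. Hence $\bar\Delta_i\le b_i+L+L\sqrt{K/\omega_i}$, and the cost is at most $\sum_i\omega_ib_i+2LK$.

For any non-preemptive scheduler, (4) gives $\bar\Delta_i\ge\max\{b_i,1/(2\theta_i)\}$, and (1) gives $\sum_i\theta_i\le1$. By the Cauchy–Schwarz inequality, its cost is at least $\max\{\sum_i\omega_ib_i,K/2\}$. This proves (c). ∎

## 6 Networks with a Common Attempt Rate

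Suppose now that $\nu_i=\nu$ for all $i$, so that the service rates differ only through the success probabilities. Let $p_i\propto\sqrt{\omega_i/\mu_i}$ with $\sum_ip_i=1$.

The *square-root scheduler* returns a failed packet to its buffer unless a fresher one is waiting. After every attempt, it draws among the non-empty buffers in proportion to the $p_i$. It is work-conserving, probabilistic, and load-oblivious. A non-preemptive server with equal service rates is the special case $\sigma_i=1$, and with two sources this case is H1-A.

**Theorem 3.** *If $\nu_i=\nu$ for all $i$, then for any $N$, $\lambda_i$, $\sigma_i$, and $\omega_i$, the square-root scheduler has cost at most $2W(\pi)$ for every scheduler $\pi$ of Section 3.1, including those that idle.*

*Proof.* Reveal each outcome at the start of its attempt. Let $U$ be the set of sources that have a waiting packet or a failing attempt in progress, and write $p(U)=\sum_{j\in U}p_j$. Source $j$ enters $U$ only at its own arrivals. It leaves when one of its successful attempts starts, which happens at rate $\mu_jp_j/p(U)\ge\mu_jp_j$.

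We use the standard graphical construction of this Markov chain. Take independent unit-intensity Poisson processes $\Pi_j$ on $\mathbb R\times\mathbb R_+$. Let $j$ leave $U$ at each point of $\Pi_j$ whose height is at most the current value of $\mu_jp_j/p(U)$. A separate clock ends attempts when $U$ is empty.

Let $I_j$ be the stationary on-off process that turns on at source-$j$ arrivals and off at points of $\Pi_j$ of height at most $\mu_jp_j$. The $I_j$ are independent, and $j\in U$ implies $I_j=1$. Their means are
$$q_j=1/(1+z_j),\qquad z_j=\mu_jp_jb_j.$$

Fix $i$ and $u$. Let $A$ be the first source-$i$ arrival after $u$, and $V$ the time from $A$ until a successful source-$i$ attempt starts. Then $A+V$ is no later than the first point of $\Pi_i$ after $A$ that lies below the curve
$$\eta(t)=\frac{\mu_ip_i}{p_i+\sum_{j\ne i}p_jI_j(t)} .$$
Here $A$, $\eta$, and $\Pi_i$ are independent, and $\eta$ is stationary. Jensen's inequality gives
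$$\Pr\{V>y\}\le E\,e^{-\int_0^y\eta(t)\,dt}\le\frac1y\int_0^yE\,e^{-y\eta(t)}\,dt=E\,e^{-y\eta(0)} .$$
Integrating over $y$, we find $EV\le E[1/\eta(0)]$, and therefore
$$\bar\Delta_i\le\frac1\nu+b_i+\frac{p_i+\sum_{j\ne i}p_jq_j}{\mu_ip_i}.$$

Rescale the weights so that $\omega_i=\mu_ip_i^2$, which leaves cost ratios unchanged. The cost of the square-root scheduler is then at most
$$\sum_i\big[\sigma_ip_i^2+p_i(z_i+q_i)+p_i^2(1-q_i)\big]. \tag{13}$$
For $\pi$, apply (3) with $c=1/(2\mu_i\omega_i)$, multiply by $2\omega_i$, and sum using (1):
$$2W(\pi)\ge\sum_i\Big[2\sigma_ip_i^2+p_i\Big(2\sqrt{1+\big(z_i+p_i(1-\sigma_i)\big)^2}-1\Big)\Big]. \tag{14}$$

For $z,y\ge0$ and $q=1/(1+z)$, convexity gives
$$2\sqrt{1+(z+y)^2}-1\ \ge\ 1+\frac{2z^2}{1+\sqrt{1+z^2}}+\frac{2yz}{\sqrt{1+z^2}}\ \ge\ 1+\frac{z^2+yz}{1+z}=z+q+y(1-q).$$
With $y=p_i(1-\sigma_i)$, the $i$th term of (14) exceeds that of (13) by at least $\sigma_ip_i^2q_i\ge0$. ∎

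In particular, suppose that the slow source in Section 5 is slow because $\sigma_N=1/L$. Drawing again after each failure then reduces the worst-case factor from $\Theta(L)$ in the six-source network to at most 2.

## 7 Heavy-traffic Examples

**Proposition 1.** *For every $\gamma<\sqrt2$, there is a two-source network in which every probabilistic scheduler in $\mathcal C$, even one tuned to the load, costs more than $\gamma$ times a cyclic scheduler in $\mathcal C$. For every $\gamma<2$, the same holds in a network with sufficiently many identical sources.*

*Proof.* Let all $\lambda_i\to\infty$. The probability that a service ends with some buffer empty tends to zero, uniformly over schedulers and histories. Along any subsequence on which the probabilities used with all buffers full converge, Fatou's lemma bounds the limiting ages from below by their heavy-traffic values. A cyclic scheduler that skips empty buffers serves a waiting source within one pattern length, so its ages converge to their heavy-traffic values. It suffices to compare these values.

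*Two sources.* With $y=1+d$, (5) gives, for every coin,
$$\omega\bar\Delta_1+\bar\Delta_2\ge(1+\omega)\bar s/y+y\ge2\sqrt{(1+\omega)\bar s}.$$
Now serve source 1 exactly $K$ times between source-2 services, and let $s\to0$ with $Ks\to y-1$. The limiting cycle consists of an exponential source-2 service and a deterministic interval of length $y-1$. Thus $\bar\Delta_1\to1/y$ and $\bar\Delta_2\to1+(y^2+1)/(2y)$. Taking $y=\sqrt{1+2\omega}$, the limiting cost ratio is at least
$$\frac{2\sqrt{1+\omega}}{1+\sqrt{1+2\omega}} .$$
This equals $5/4$ at $\omega=24$ and tends to $\sqrt2$ as $\omega\to\infty$.

*Identical sources.* With unit service rates, a probabilistic scheduler has $\bar\Delta_i=1+1/p_i$, so its cost is at least $N+1$. Round robin has cost $(N+3)/2$. The ratio tends to 2 as $N\to\infty$. ∎

## 8 Conclusions

We studied the worst-case cost of choosing scheduling probabilities without knowing the load in SBPSQ systems with Poisson arrivals and exponential service times. Among non-preemptive work-conserving schedulers, the approach of [1] loses at most a factor of 2 with two sources, or with any number of sources and equal service rates. With three sources and unequal service rates, no load-oblivious probabilistic scheduler in this class has a constant guarantee. When attempts have a common rate, drawing again after each failure restores the factor 2.

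The exact two-source constant remains between $\sqrt2$ and 2, and the exact three-source order remains between $\sqrt L$ and $L$. Our results do not address peak AoI, and the impossibility result does not cover schedulers with memory, such as the bucket-based H2-A of [1]. These are natural subjects for future work.
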